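# Why Do Crossing Edit Routes Break Endpoint Couplings in Graph Flow Matching?

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph flow matching pools many edit routes into one process that sees only the current graph and the time. Li, Zhu and Song proved that this process attains the Poisson-clock lower bound on paired endpoint error exactly when routes with different targets have no graph in common. We give a simpler proof of their theorem at full strength. The possible trajectories of the pooled process are the walks in one fixed directed graph. If two routes with different targets meet, a walk can start on the first and finish on the second, and so it ends at the wrong target. This splice replaces the comparison of conditional future laws in the original proof. It uses neither independent increments nor the Markov property, so the criterion extends to more general clocks and to policies with memory.

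## 1. Introduction

A graph can be turned into another by adding and deleting edges one at a time. Flow matching (Lipman et al., 2023) and its discrete versions (Gat et al., 2024; Kemper et al., 2026) learn transformations by averaging the dynamics of many conditional paths. The average has the correct distribution at each time, but it can change which source is sent to which target (De Bortoli et al., 2023).

Li et al. (2026, Theorem 2.1) determined when the pairing survives for shortest edit routes driven by a common Poisson clock: routes to different targets must be disjoint. Theirs is the only earlier proof we know of, and most of its work lies in the necessity of this condition. It brings two sources to a shared graph at an intermediate time and conditions on a common number of later events. It then obtains a contradiction from the equality of the two future laws. We therefore ask: *can the criterion be read directly from the routes, without comparing conditional laws?*

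The ingredients for an answer are familiar. Accessibility in a Markov chain depends only on which transitions are possible (Norris, 1997, Sections 1.2 and 3.2). Switching paths at an intersection is a classical device in the study of nonintersecting paths (Karlin & McGregor, 1959; Gessel & Viennot, 1985). In reinforcement learning, Laroche et al. (2022) show that a policy's possible trajectories remain possible under its Markov counterpart. Closest to our argument, Ghugare et al. (2024) give an example in which pooling two policies *stitches* their trajectories and creates a new state–goal pair.

Here, we show that one such stitch proves necessity for every family of routes. The proof invokes no result from the works above.

**Contributions.**

- We reduce endpoint recovery to a statement about walks that does not involve time. Necessity then follows by writing down one walk. For sufficiency we keep the distance argument of Li et al.
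- We obtain from the same proof a version of the criterion for non-Poisson clocks and history-dependent policies.

## 2. Method

### 2.1. Paired routes and excess endpoint error

We use the setting of Li et al. (2026). A graph is a subset of a finite edge set $E_*$, and $\mathcal X\subseteq 2^{E_*}$ is an arbitrary family of legal graphs. We write $\triangle$ for symmetric difference and $r_+=\max\{r,0\}$.

**Routes.** Fix pairs $(s_i,y_i)$, $1\le i\le m$, with distinct sources $s_i$ and possibly repeated targets $y_i$. A random index $I$ equals $i$ with probability $p_i>0$, and $\pi$ is the law of $(S,Y)=(s_I,y_I)$.

Let $K_i=|s_i\triangle y_i|$, which may be zero. Route $i$ is a sequence $s_i=x_{i,0},\dots,x_{i,K_i}=y_i$ in $\mathcal X$ that toggles the edges of $s_i\triangle y_i$ one at a time. Its set of states is $\mathcal V_i$. We continue the route forever by setting $x_{i,j}=y_i$ for $j>K_i$, so that

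$$
|x_{i,j}\triangle y_i|=(K_i-j)_+\qquad\text{for all } j\ge0. \tag{1}
$$

**Clock.** Let $N$ be a Poisson process on $[0,T]$, independent of $I$. Its rate $b(t)$ is positive almost everywhere, and $B=\int_0^T b(t)\,\mathrm dt\in(0,\infty)$. Its event times are $0<\tau_1<\dots<\tau_{N_T}\le T$. For $t>0$ the count $N_t$ is Poisson with positive mean, so

$$
\mathbb P(N_t=j)>0\qquad\text{for all } t\in(0,T],\ j\ge0. \tag{2}
$$

**Projection.** At time $t$, a teacher who knows $I$ is at $x_{I,N_t}$ and will move next to $x_{I,N_t+1}$. For $t\in(0,T]$, the pooled kernel on $\bigcup_i\mathcal V_i$ is

$$
q_t(x,x')=\mathbb P\bigl(x_{I,N_t+1}=x'\mid x_{I,N_t}=x\bigr). \tag{3}
$$

This is the action law of Li et al., with each edit, including the null edit, recorded by the graph it produces. The *source-blind Markov projection* $X$ starts at $S$ and takes one step with kernel $q_{\tau_r}$ at each event time $\tau_r$.

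**Error.** The paired error and the clock floor are

$$
D_{\mathrm{pair}}^{\mathrm{proj}}=\|\mathcal L(S,X_T)-\pi\|_{\mathrm{TV}},
\qquad
\varepsilon_B=\mathbb P(N_T<K_I)=\sum_i p_i\,\mathbb P\{\operatorname{Pois}(B)<K_i\},
$$

where $\mathcal L$ denotes the law and $\|P-Q\|_{\mathrm{TV}}=\sum_\omega (Q(\omega)-P(\omega))_+$.

The measure $\pi$ can exceed $\mathcal L(S,X_T)$ only at the points $(s_i,y_i)$. Because the sources are distinct, the difference there is $\mathbb P(I=i,\,X_T\ne y_i)$. Hence $D_{\mathrm{pair}}^{\mathrm{proj}}=\mathbb P(X_T\ne Y)$. Each event toggles at most one edge, so $N_T<K_I$ implies $X_T\ne Y$. Subtracting gives

$$
D_{\mathrm{pair}}^{\mathrm{proj}}-\varepsilon_B=\mathbb P(X_T\ne Y,\ N_T\ge K_I). \tag{4}
$$

### 2.2. Coupling recoverability by route splicing

Write $x\to x'$ if $(x,x')=(x_{i,j},x_{i,j+1})$ for some $i$ and some $j\ge0$. In particular, each target has a loop. A *walk with $n$ steps* is a sequence $z_0\to z_1\to\dots\to z_n$, where $n\ge0$.

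**Theorem 2.1** (Recoverability criterion of Li, Zhu and Song). *The equality $D_{\mathrm{pair}}^{\mathrm{proj}}=\varepsilon_B$ holds if and only if*

$$
\mathcal V_i\cap\mathcal V_h=\varnothing\qquad\text{whenever } y_i\ne y_h. \tag{5}
$$

*Proof.* By (2) and independence, $(I,N_t)$ takes every value $(i,j)$ with positive probability. So for all $t\in(0,T]$, we have $q_t(x,x')>0$ exactly when $x\to x'$. The probability that $I=i$, $N_T=n$, and the successive states of $X$ are $s_i=z_0,\dots,z_n$ is

$$
p_i\,\mathbb E\Bigl[\mathbf 1\{N_T=n\}\prod_{r=1}^n q_{\tau_r}(z_{r-1},z_r)\Bigr], \tag{6}
$$

which is therefore positive exactly when $z_0,\dots,z_n$ is a walk. Thus (4) vanishes if and only if

$$
\text{for each } i,\text{ every walk from } s_i \text{ with at least } K_i \text{ steps ends at } y_i. \tag{7}
$$

Assume (5). An arrow leaving a state on a route to $y_i$ must itself belong to a route to $y_i$. A walk from $s_i$ therefore uses only such arrows. By (1), each of them changes the distance to $y_i$ from $d$ to $(d-1)_+$. The initial distance is $K_i$, so (7) holds.

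Conversely, assume (7) and let $x_{i,j}=x_{h,k}$. The walk

$$
s_i=x_{i,0}\to\dots\to x_{i,j}=x_{h,k}\to\dots\to x_{h,\,k+K_i+K_h}=y_h \tag{8}
$$

has at least $K_i$ steps, so $y_h=y_i$. This proves (5). $\square$

The indices $j$ and $k$ in (8) are unrestricted. Meetings at different depths, meetings at a source or target, and routes of length zero need no separate treatment.

**Comparison with the original proof.** Identity (4) and the distance argument also appear in Li et al. (2026, Appendices A.1 and A.3). The simplification lies in necessity, which their Appendix A.3 proves in five steps.

| Step in Li et al. | Counterpart here |
|---|---|
| 1. Teacher actions have positive pooled probability. | Kept. |
| 2. Two route prefixes can reach the shared graph at an intermediate time, by integration against the Poisson event-time density. | The sign of (6), with no density or intermediate time. |
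| 3. Attaining the floor excludes failures with enough events. | Kept, as (4). |
| 4. Independent increments allow a common number of future events after both prefixes. | Not needed. |
| 5. The Markov property equates the two conditional future laws, giving a contradiction. | The single walk (8). |

### 2.3. General clocks and policies with memory

When the clock or the policy has memory, the two future laws in Step 5 need not agree. The walk argument still applies.

**Corollary 2.2** (Only the support matters). *Let $N$ be a counting process that is independent of $I$, satisfies (2), and has finitely many events, at distinct times in $(0,T]$. Let $X$ start at $S$ and move at each event by a rule that may depend on the source and the whole history. Suppose that the next states with positive probability at $x$ are always exactly those $x'$ with $x\to x'$. Then the paired error equals $\mathbb P(N_T<K_I)$ if and only if (5) holds.*

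*Proof.* The derivation of (4) is unchanged. In (6), replace each factor by the rule's conditional probability of that step. The product is again positive exactly for walks, and the equivalence of (5) and (7) concerns only the routes. $\square$

This covers, for instance, renewal clocks with gamma waiting times and tempered kernels proportional to $q_t^{\beta}$ with $\beta>0$.

## 3. Worked Example

We illustrate the splice in a case where the error has a closed form. Take two equally likely routes, $\{a\}\to\varnothing$ and $\varnothing\to\{c\}$, with $a\ne c$. Use a unit-rate clock, so that $T=B$ and $\varepsilon_B=e^{-B}$. The routes meet at $\varnothing$, and the spliced walk $\{a\}\to\varnothing\to\{c\}$ carries the first source past its target.

Formula (3) gives $q_t(\varnothing,\{c\})=e^{-t}$. The second source fails when it never leaves $\varnothing$, which has probability $\exp(e^{-B}-1)$. The first source succeeds when it reaches $\varnothing$ at some time $t$ and stays there, which has probability

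$$
\int_0^B e^{-t}\exp\bigl(e^{-B}-e^{-t}\bigr)\,\mathrm dt=1-\exp\bigl(e^{-B}-1\bigr).
$$

Hence $D_{\mathrm{pair}}^{\mathrm{proj}}=\exp(e^{-B}-1)>e^{-B}$ for every $B>0$, in agreement with Theorem 2.1.

## 4. Conclusion

The pooled process can change routes at any shared graph. If the routes have the same target, the change alters neither the destination nor the number of remaining edits. If their targets differ, it produces a wrong endpoint with positive probability even when enough events occur. These two facts prove the recoverability criterion. The size of a positive excess error depends on the values of the kernel and requires a separate calculation.

## AI Use Statement

This paper was written by an AI system.

## Impact Statement

This is a theoretical note on the proof of a known result. It introduces no model or dataset.
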